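\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tv}{d_{\mathrm{TV}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}

\begin{document}

\title{The Range of the Interpolation Method for Self-Reducible Spin Systems of Bounded Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Barvinok's interpolation method approximates a partition function by deforming the model into a trivial one through a complex region free of zeros. Gamarnik asked how far the method reaches, and how this is related to correlation decay. We answer the question for permissive spin systems with bounded degrees and weights, when every hypothesis is imposed under arbitrary pinning and deletion of vertices. Such a family admits a zero-free interpolation with bounded ratios of partition functions if and only if it satisfies coupling independence. On graphs of subexponential growth this is equivalent to exponential strong spatial mixing. The interpolation we construct is of a new type, in which sparse sets of vertices are switched on in turn. We also prove a gap theorem: the error of the best approximation of log-marginals by sums over connected sets of size at most $k$ either decays exponentially or is at least $(k\log k)^{-2}$ for infinitely many $k$.

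The classical interpolation does not suffice. We construct a class of bounded degree graphs, closed under induced subgraphs, on which the hard-core model has coupling independence and an FPTAS at some fugacity, although every connected open set containing this fugacity and the origin contains a zero. At a \emph{smaller} fugacity the same class has no FPRAS unless $NP=RP$.
\end{abstract}

\section{Introduction}

Two methods account for many of the deterministic approximation schemes (FPTAS) known for partition functions. The correlation decay method, whose best known instance is due to Weitz~\cite{Wei06}, computes marginal probabilities from local information. The interpolation method of Barvinok~\cite{Bar16}, made polynomial time on bounded degree graphs by Patel and Regts~\cite{PR17}, embeds the model in a family indexed by a complex parameter $z$. The family is trivial at $z=0$ and equals the given model at $z=1$. One expands the logarithm of the partition function at $z=0$, which requires a zero-free region \emph{connecting} $0$ to $1$.

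Gamarnik~\cite{Gam23} asked what the power and the limits of the second method are, and how they relate to correlation decay. He proved one implication. If either of two standard interpolations, called Type~I and Type~II, succeeds on a self-reducible family, then the family has an asymptotic form of strong spatial mixing (SSM). Regts~\cite{Reg23} obtained exponential SSM from zero-freeness on bounded degree graphs. Chen, Liu and Vigoda~\cite{CLV24} obtained spectral independence from multivariate zero-freeness.

In the other direction, several forms of correlation decay exclude zeros near the parameter at which they hold. On lattices this goes back to Dobrushin and Shlosman~\cite{DS87}. On general graphs it is known for contraction of tree recursions~\cite{LSS19,SS21} and for spatial mixing on self-avoiding walk trees~\cite{PRR26}. Shao and Shi~\cite{SS26} recently proved it for coupling independence, in Potts and Holant models. Coupling independence~\cite{CZ23} says that changing one pinned color changes only a bounded number of other colors in expectation, under a suitable coupling. Together with a lower bound on marginals, it yields an FPTAS by a method unrelated to interpolation~\cite{CFG25}.

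These results give a region connecting $0$ to $1$ only when correlation decay is known along an entire path of models. They do not say whether correlation decay of the \emph{target} model makes interpolation possible. Nor do they say what a better interpolation than the standard ones could achieve.

We settle both questions for permissive systems with bounded degrees and weights. As in~\cite{Gam23} the setting is self-reducible: each property is required after arbitrary pinnings, and here also after deletion of vertices. We call an interpolation valid if it is zero-free and pinning one more vertex multiplies the modulus of the partition function by at most a constant. For the interpolations of the hard-core model used here, the second requirement follows from the first. There are three results.

First, a valid interpolation exists \emph{if and only if} the target model has coupling independence (Theorem~\ref{theorem:main}). The interpolation can always be taken of one form: split the vertices into boundedly many sparse classes, and switch the classes on one after another. On graphs of subexponential growth the condition is exponential SSM (Corollary~\ref{coro:ssm}). This is a converse to Gamarnik's theorem on such graphs.

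Second, the limit of the method is sharp. The objects behind the proof in~\cite{Gam23} are pseudo-marginals, whose logarithms are sums of contributions of small connected subgraphs. We show that if any such sums, over sets of size at most $k$, approximate the log-marginals within $O(k^{-2-\epsilon})$, then a valid interpolation exists and the error can be made exponentially small (Corollary~\ref{coro:gap}). The exponent does not depend on the degree or the growth of the graphs, and no complexity assumption is used.

Third, one cannot insist on the Type~I interpolation. We construct a class of bounded degree graphs, closed under induced subgraphs, and fugacities $\lambda_1<\lambda_2$ with the following properties (Theorem~\ref{theorem:reentrant}). At $\lambda_2$ the hard-core model has coupling independence, but zeros obstruct every complex route from $0$ to $\lambda_2$. At $\lambda_1$, SSM fails and there is no FPRAS unless $NP=RP$. Brightwell, H\"aggstr\"om and Winkler~\cite{BHW99} showed that uniqueness of the Gibbs measure on a fixed graph need not be monotone in the fugacity. In our example monotonicity fails even though every induced subgraph is required to behave well at $\lambda_2$.

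The proofs rest on three ideas. A sum over sets of size $k$ is a polynomial of degree $k$ in the pinning, so Markov's inequality bounds its total sensitivity by $O(k^2)$ times its size, however many variables it has. This use of Markov's inequality is due to Filmus, Hatami, Keller and Lifshitz~\cite{FHKL16}. It lets us sum over spheres of exponential size. Next, partially deleting a sparse set of vertices preserves coupling independence, with a worse constant. Once the set is fully deleted the original constant is restored, so the losses do not accumulate. Finally, the example uses gadgets whose effective external field at $\lambda_2$ stays away from zero whichever vertices of the gadget are deleted.

Self-reducibility is essential to our arguments. Without it, zero-freeness can hold beyond the range of SSM, for instance on random regular graphs~\cite{CWZ26}, and we say nothing about that situation.

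Section~\ref{section:model} defines the models, interpolations and pseudo-marginals. Section~\ref{section:main} states the results. Section~\ref{section:prelim} collects preliminary lemmas, and Sections~\ref{section:proof-main} and~\ref{section:proof-reentrant} prove the two theorems.

We write $\dist$ for graph distance, $B(v,R)$ for the ball of radius $R$ around $v$, and $\partial B(v,R)$ for the set of vertices at distance exactly $R$. If degrees are at most $\Delta\ge2$, then $|\partial B(v,R)|\le\Delta^R$ and $|B(v,R)|\le\Delta^{R+1}$. A class of graphs is hereditary if it is closed under induced subgraphs. Logarithms are natural unless a base is shown.

\section{Decorated graphs and the interpolation method}\label{section:model}

Let $Q=\{0,1,\ldots,q\}$ be the set of colors. A \emph{decorated graph} $G$ is a finite simple graph $(V,E)$ with vertex weights $a^u_i$ and edge weights $A^{uw}_{ij}=A^{wu}_{ji}$, where $u\in V$, $uw\in E$ and $i,j\in Q$. We consider families $\F$ of decorated graphs satisfying the following assumptions, with constants $q$, $\Delta\ge2$ and $M\ge1$ common to the family.
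\begin{itemize}
\item[(A1)] Degrees are at most $\Delta$, and all weights lie in $[0,M]$.
\item[(A2)] The color $0$ is neutral: $A^{uw}_{0j}=1$ for all edges and all $j$.
\item[(A3)] The model is permissive: for all $u\in V$ and $\sigma\in Q^V$,
\[
b_u(\sigma):=\sum_{i\in Q}a^u_i\prod_{w:\,uw\in E}A^{uw}_{i\sigma_w}\ge 1/M .
\]
\end{itemize}

A \emph{pinning} is an element $\tau\in(Q\cup\{*\})^V$. A vertex $u$ is \emph{free} if $\tau_u=*$ and \emph{pinned} otherwise. We write $\tau[u\to\omega]$ for $\tau$ with the state of $u$ changed to $\omega\in Q\cup\{*\}$. Define
\[
Z^\tau=\sum_\sigma\ \prod_{u\text{ free}}a^u_{\sigma_u}\prod_{\substack{uw\in E\\ u\text{ or }w\text{ free}}}A^{uw}_{\sigma_u\sigma_w},
\]
where $\sigma\in Q^V$ ranges over the colorings that agree with $\tau$ at the pinned vertices. Lemma~\ref{lemma:ratios} shows that $Z^\tau>0$. The normalized summands form the Gibbs measure $\mu^\tau$ on $Q^V$. Its expectation is $\E^\tau$ and its marginal at $u$ is $\mu^\tau_u$. By (A2), pinning a vertex to $0$ is the same as deleting it.

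\subsection{Examples}

The hard-core model with fugacity $\lambda>0$ has $Q=\{0,1\}$, $a^u=(1,\lambda)$, $A^{uw}_{11}=0$, and all other edge weights equal to $1$. Each $Z^\tau$ is the independence polynomial $Z_H(\lambda)$ of an induced subgraph $H$, formed by the free vertices with no neighbor pinned to $1$.

A model without a neutral color is given one, with vertex weight $a^u_0=0$. This does not change the model, and it adds vertex deletion to the available pinnings. In this way we cover list-colorings in which each list is longer than the degree of its vertex. We also cover all models with weights in $[1/M_0,M_0]$ for a constant $M_0$, such as the Ising and Potts models.

\subsection{Interpolation method}

An \emph{interpolation} of $\F$ consists of a connected open set $\Omega\subset\C$ containing $0$ and $1$ and, for every $G\in\F$, weights $a^u_i(z)$, $A^{uw}_{ij}(z)$ holomorphic on $\Omega$. At $z=1$ these are the weights of $G$. At $z=0$ they are trivial, in the sense that there are sets $S_u\subset Q$ with
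\begin{equation}\label{eq:trivial}
a^u_i(0)=0\ \text{ for } i\notin S_u,\qquad A^{uw}_{ij}(0)=1\ \text{ for } i\in S_u,\ j\in Q .
\end{equation}
The weights may otherwise depend on $G$ and on the location in any way. The interpolation is \emph{valid} if there is a constant $M'$ such that
\begin{equation}\label{eq:valid}
Z^\tau(z)\ne0\qquad\text{and}\qquad |Z^{\tau[v\to i]}(z)|\le M'\,|Z^\tau(z)|
\end{equation}
for all $G\in\F$, $z\in\Omega$, pinnings $\tau$, free vertices $v$ and colors $i$.

The Type~I interpolation of~\cite{Gam23} replaces the hard-core fugacity $\lambda$ by $\lambda z$, and has $S_u=\{0\}$. The Type~II interpolation replaces $A^{uw}_{ij}$ by $1+z(A^{uw}_{ij}-1)$, and has $S_u=Q$.

We add a third type. Fix polynomials $f_1,\ldots,f_J$ with $f_j(0)=0$ and $f_j(1)=1$, and partition the vertices of each $G\in\F$ into classes $V_1,\ldots,V_J$. The \emph{staged interpolation} leaves the edge weights unchanged and sets
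\begin{equation}\label{eq:staged}
a^u(z)=f_j(z)\,a^u+(1-f_j(z))\,e_0,\qquad u\in V_j,
\end{equation}
where $e_0=(1,0,\ldots,0)$. It satisfies (\ref{eq:trivial}) with $S_u=\{0\}$. In the hard-core model it gives the class $V_j$ the fugacity $\lambda f_j(z)$, so Type~I is the case $J=1$, $f_1(z)=z$. For staged interpolations of the hard-core model, absence of zeros alone implies validity on a smaller domain (Lemma~\ref{lemma:montel}). For general models the ratio bound in (\ref{eq:valid}) is part of our definition.

\subsection{Pseudo-marginals}

For a pinning $\tau$ in which $v$ is free, let
\[
\varphi_{v,i}(\tau)=\log Z^{\tau[v\to i]}-\log Z^\tau .
\]
This is the log-marginal up to an explicit local factor:
\begin{equation}\label{eq:marginal}
\mu^\tau_v(i)=a^v_i\prod_{\substack{w\text{ pinned}\\ vw\in E}}A^{vw}_{i\tau_w}\cdot\exp\varphi_{v,i}(\tau).
\end{equation}
The pseudo-marginals of~\cite{Gam23} are obtained by replacing log-partition functions with their Taylor polynomials. We keep only the structure of the result. A \emph{local sum of order $k$} at $v$ is a function
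\[
P(\tau)=\sum_{C}P_C(\tau|_C),
\]
where $C$ ranges over connected sets of at most $k$ vertices containing $v$, and the $P_C$ are arbitrary real functions. Its domain is the set of pinnings in which $v$ is free. Replacing $\varphi_{v,i}$ by $P$ in (\ref{eq:marginal}) gives a pseudo-marginal of order $k$. The best accuracy available at this order is
\[
\Err_k=\sup_{G\in\F}\ \max_{v,i}\ \min_{P\text{ of order }k}\ \max_\tau\ |\varphi_{v,i}(\tau)-P(\tau)| .
\]
The sequence $\Err_k$ is non-increasing.

Local sums include the truncated Taylor series of interpolations, as we show in Section~\ref{section:proof-main}, and hence all their linear resummations. They also include the expected output of any randomized algorithm that adaptively inspects the pinning on a connected set of at most $k$ vertices around $v$. Nonlinear resummations are not included.

\section{Coupling independence. Main results}\label{section:main}

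For probability measures on $Q^V$, let $W_1$ be the least expected Hamming distance achieved by a coupling. The family $\F$ has \emph{coupling independence} with constant $K$ if
\[
W_1\big(\mu^{\tau[v\to i]},\mu^{\tau[v\to j]}\big)\le K
\]
for all $G\in\F$ and all $\tau,v,i,j$. The \emph{total influence beyond distance $R$} is
\[
I(R)=\sup_{G\in\F}\ \max_{\tau,v,i,j}\ \sum_{u:\,\dist(u,v)\ge R}\tv\big(\mu_u^{\tau[v\to i]},\mu_u^{\tau[v\to j]}\big).
\]
The family has \emph{exponential SSM} if there are $C,c>0$ such that $\tv(\mu^\tau_v,\mu^{\tau'}_v)\le Ce^{-cR}$ whenever $v$ is free and $\tau,\tau'$ agree on $B(v,R-1)$. All three notions concern the target model only.

\begin{theorem}\label{theorem:main}
For a family $\F$ satisfying (A1)--(A3), the following are equivalent.
\begin{itemize}
\item[(a)] $\F$ admits a valid interpolation.
\item[(b)] $\Err_k\le Ce^{-ck}$ for some $C,c>0$ and all $k$.
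\item[(c)] $\sum_k k\,\Err_k<\infty$.
\item[(d)] $I(R)\le 1/(8\log(2\Delta))$ for some integer $R\ge2$.
\item[(e)] $\F$ has coupling independence.
\end{itemize}
If (e) holds with constant $K$, then $\F$ has a valid staged interpolation on a neighborhood $\Omega$ of $[0,1]$. The set $\Omega$, the polynomials $f_1,\ldots,f_J$ and the constant $M'$ depend only on $q,\Delta,M,K$.
\end{theorem}

\begin{coro}\label{coro:gap}
Under (A1)--(A3), either $\Err_k$ decays exponentially and a valid interpolation exists, or no valid interpolation exists and $\Err_k\ge(k\log k)^{-2}$ for infinitely many $k$.
\end{coro}

\begin{coro}\label{coro:ssm}
Assume (A1)--(A3) and $\sup_{G\in\F}\max_v|B(v,R)|=e^{o(R)}$. Then $\F$ admits a valid interpolation if and only if it has exponential SSM. The ``only if'' part needs no growth assumption.
\end{coro}

\begin{proof}[Proof of Corollaries~\ref{coro:gap} and~\ref{coro:ssm}]
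If $\Err_k<(k\log k)^{-2}$ for all large $k$, then (c) holds. This gives the first corollary.

Suppose that $R\ge2$ and that $\tau,\tau'$ agree on $B(v,R-1)$. Every local sum of order $R$ at $v$ takes the same value on $\tau$ and $\tau'$, and so does the explicit factor in (\ref{eq:marginal}). Hence $\tv(\mu^\tau_v,\mu^{\tau'}_v)\le1-e^{-2\Err_R}$, and (b) implies exponential SSM. Conversely, exponential SSM and the growth assumption give $I(R)\le\sum_{r\ge R}e^{o(r)}Ce^{-cr}$, which tends to zero. So (d) holds.
\end{proof}

Our second theorem shows that the staged interpolation in Theorem~\ref{theorem:main} cannot be replaced by the Type~I interpolation, on any domain.

\begin{theorem}\label{theorem:reentrant}
There are a hereditary class $\mathcal G$ of bounded degree graphs and rational numbers $0<\lambda_1<\lambda_2$ such that the hard-core model on $\mathcal G$ has the following properties.
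\begin{itemize}
\item[(i)] At $\lambda_2$ it has coupling independence. Hence it has exponential SSM, a valid staged interpolation and an FPTAS.
\item[(ii)] Every connected open subset of $\C$ containing $0$ and $\lambda_2$ contains a zero of $Z_G$ for some $G\in\mathcal G$.
\item[(iii)] At $\lambda_1$ it does not have SSM at any rate, and it has no FPRAS unless $NP=RP$.
\end{itemize}
\end{theorem}

\section{Preliminary results}\label{section:prelim}

Throughout this section and the next, (A1)--(A3) are assumed.

\begin{lemma}\label{lemma:ratios}
Every $Z^\tau$ is positive. If $u$ is free in $\tau$, then
\begin{equation}\label{eq:deletion}
\frac{Z^\tau}{Z^{\tau[u\to0]}}=\E^{\tau[u\to0]}[b_u]=\frac1{\E^\tau[1/b_u]} .
\end{equation}
There is $C_0=C_0(q,\Delta,M)$ such that $|\log Z^\tau-\log Z^{\tau'}|\le C_0$ whenever $\tau,\tau'$ differ at one vertex.
\end{lemma}

\begin{proof}
Summing over the color of $u$ multiplies each term of $Z^{\tau[u\to0]}$ by $b_u(\sigma)$, which lies in $[1/M,(q+1)M^{\Delta+1}]$. Since $Z^\tau=1$ when no vertex is free, this proves positivity and (\ref{eq:deletion}). It also bounds the effect of deleting a free vertex. To compare two colors at a pinned vertex $v$, delete the at most $\Delta$ free neighbors of $v$ in both pinnings. The two partition functions then coincide. Every change of one state is a combination of these two operations.
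\end{proof}

The next lemma is a small variation on~\cite[Lemma 5]{Reg23}.

\begin{lemma}\label{lemma:montel}
Consider a staged interpolation of the hard-core model such that $Z_H(z)\ne0$ on $\Omega$ for all induced subgraphs $H$ of the graphs in $\F$. Then the ratios $Z_{H-v}(z)/Z_H(z)$ are bounded on each compact subset of $\Omega$, uniformly in $H$ and $v$. In particular, the interpolation is valid on a smaller domain.
\end{lemma}

\begin{proof}
For $v\in V_j$ we have $Z_H-Z_{H-v}=\lambda f_jZ_{H-B(v,1)}$. Let $\Omega'$ be $\Omega$ without the zeros of $f_1,\ldots,f_J$. On this connected set the ratios omit $0$, $1$ and $\infty$, so they form a normal family by Montel's theorem. They lie in $[0,1]$ at $z=1$, so they are locally uniformly bounded on $\Omega'$. The maximum principle extends the bound across the removed points. Each ratio in (\ref{eq:valid}) is a product of at most $\Delta+1$ of these ratios.
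\end{proof}

The following is the argument of~\cite{FHKL16}, applied to pinnings.

\begin{lemma}\label{lemma:markov}
Let $P$ be a local sum of order $k$ at $v$. For every $\tau$ in its domain,
\[
\sum_{u\ne v}\ \max_{\omega}\big|P(\tau[u\to\omega])-P(\tau)\big|\le4k^2\|P\|_\infty .
\]
\end{lemma}

\begin{proof}
Let $\omega_u$ attain the maximum at $u$, and let $U$ be the set of $u$ for which the difference is then positive. Change each $u\in U$ to the state $\omega_u$ independently with probability $t$, and let $p(t)$ be the expected value of $P$. Each term of $P$ involves at most $k$ vertices, so $p$ is a polynomial of degree at most $k$. It is bounded by $\|P\|_\infty$ on $[0,1]$. Markov's inequality for polynomials gives
\[
\sum_{u\in U}\big(P(\tau[u\to\omega_u])-P(\tau)\big)=p'(0)\le2k^2\|P\|_\infty .
\]
The negative differences are treated in the same way.
\end{proof}

Let $W(R)$ be the least number with the following property. Whenever $G\in\F$ and $\tau,\tau'$ differ only at $v$, some coupling of $\mu^\tau$ and $\mu^{\tau'}$ has at most $W(R)$ expected disagreements at distance at least $R$ from $v$. A measure in which $v$ is free is a mixture of measures in which it is pinned, so it suffices to consider pinned $v$. In particular, coupling independence means $W(0)\le K$. The next lemma is essentially~\cite[Theorem 12]{CFG25}.

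\begin{lemma}\label{lemma:decay}
If $\F$ has coupling independence with constant $K$, then $W(R+\lceil2K\rceil)\le W(R)/2$ for all $R\ge1$.
\end{lemma}

\begin{proof}
Take a coupling with at most $K$ expected disagreements. For some $1\le r\le\lceil2K\rceil$, at most $1/2$ of a disagreement is expected on $\partial B(v,r)$. Sample the two colorings of $B(v,r)$ from this coupling. The conditional laws outside the ball depend on these colorings only through $\partial B(v,r)$. Pass from one coloring of the sphere to the other one vertex at a time, and compose the couplings given by the definition of $W(R)$. Every vertex at distance at least $R+\lceil2K\rceil$ from $v$ is at distance at least $R$ from the sphere. So each disagreement on the sphere contributes at most $W(R)$.
\end{proof}

The last lemma excludes zeros near a single model. Its proof is the separator argument of Shao and Shi~\cite{SS26}. We include it because we need it for arbitrary decorations, uniformly in the weights.

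\begin{lemma}\label{lemma:local}
There are $\epsilon>0$ and $M'$, depending only on $q,\Delta,M,K$, with the following property. Suppose $G$ has coupling independence with constant $K$. Change each vertex weight by a complex number of modulus at most $\epsilon$, and let $\tilde Z^\tau$ be the new partition functions. Then $\tilde Z^\tau\neq0$ and $|\tilde Z^{\tau[v\to i]}|\le M'|\tilde Z^\tau|$ for all $\tau$, free $v$ and $i$.
\end{lemma}

\begin{proof}
Let $\Phi(\tau)=\tilde Z^\tau/Z^\tau$. Put $R_0=\lceil10K\rceil$, $n_0=\Delta^{R_0+1}$ and $\eta=1/(20n_0)$. Let $\Lambda$ be a set of at most $n_0$ free vertices, and write $\tau\xi$ for $\tau$ with $\Lambda$ pinned to $\xi\in Q^\Lambda$. Expanding over the colors on $\Lambda$ gives, for $\epsilon\le1$,
\begin{equation}\label{eq:expand}
\Phi(\tau)=\sum_{\xi\in Q^\Lambda}\big(\mu^\tau(\sigma_\Lambda=\xi)+e(\xi)\big)\Phi(\tau\xi),\qquad\sum_\xi|e(\xi)|\le C_2\epsilon .
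\end{equation}
Here $e(\xi)$ is the change in the weight of $\xi$, multiplied by $Z^{\tau\xi}/Z^\tau$. By Lemma~\ref{lemma:ratios}, $C_2$ depends only on $q,\Delta,M,K$. Choose $\epsilon$ so that $C_2\epsilon\le\eta/10$.

We prove two statements by induction on the number of free vertices: $\Phi(\tau)\ne0$, and $|\Phi(\tau)/\Phi(\tau')-1|\le\eta$ whenever $\tau,\tau'$ differ only in the color of one pinned vertex. If no vertex is free, then $\Phi=1$.

Apply (\ref{eq:expand}) with $\Lambda=\{u\}$ for a free vertex $u$. The induction hypothesis gives
\[
|\Phi(\tau)/\Phi(\tau[u\to i])-1|\le\eta+2C_2\epsilon\le1/2
\]
for every $i$. This proves the first statement. It also proves the ratio bound of the lemma, with $M'=2e^{C_0}$.

Now let $\tau,\tau'$ differ in the color of $v$. If $v$ has no free neighbor, then $\Phi(\tau)=\Phi(\tau')$. Otherwise choose a coupling of $\mu^\tau,\mu^{\tau'}$ and a radius $1\le r\le R_0$ with at most $1/10$ of a disagreement expected on $\partial B(v,r)$. Let $\Lambda\neq\emptyset$ be the set of free vertices of $B(v,r)$. Then $\Phi(\tau\xi)=\Phi(\tau'\xi)$, and this number depends only on the colors that $\xi$ gives to $\partial B(v,r)$.

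Fix one of its values $\Phi_0$, and put $g(\xi)=\Phi(\tau\xi)/\Phi_0$. By induction, $|g-1|\le(1+\eta)^{n_0}-1\le0.1$, and changing one color changes $g$ by at most $1.1\eta$. Hence (\ref{eq:expand}) gives
\[
\frac{|\Phi(\tau)-\Phi(\tau')|}{|\Phi_0|}\le0.11\eta+2.2C_2\epsilon\le\frac\eta2,\qquad
\frac{|\Phi(\tau')|}{|\Phi_0|}\ge0.9-1.1C_2\epsilon\ge\frac12 .
\]
The second statement follows.
\end{proof}

\section{Proof of Theorem~\ref{theorem:main}}\label{section:proof-main}

We prove the implications in cyclic order. It is clear that (b) implies (c).

\subsubsection*{From an interpolation to pseudo-marginals: (a) implies (b)}

Shrink $\Omega$ to a bounded simply connected domain containing $0$ and $1$. Let $\psi$ be a conformal map of the unit disc onto $\Omega$, with $\psi(0)=0$ and $\psi(r)=1$ for some $r\in(0,1)$. Fix $G,v,i$, and define
\[
F(\tau;\zeta)=\log\frac{Z^{\tau[v\to i]}(\psi(\zeta))}{Z^\tau(\psi(\zeta))},
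\]
using the branch with $F(\tau;r)=\varphi_{v,i}(\tau)$. We have $\operatorname{Re}F\le\log M'$ and $|F(\tau;r)|\le C_0$. The Borel--Carath\'eodory inequality, applied after moving $r$ to the center of the disc, bounds $|F|$ on $|\zeta|\le(1+r)/2$ uniformly in $G,v,i,\tau$. By Cauchy's estimates, the Taylor polynomial $T_m(\tau;\zeta)$ of degree $m$ at $0$ satisfies
\begin{equation}\label{eq:taylor}
|\varphi_{v,i}(\tau)-\operatorname{Re}T_m(\tau;r)|\le C\Big(\frac{2r}{1+r}\Big)^m .
\end{equation}
So (b) follows from the next lemma. It is a form of the connected subgraph representation used in~\cite{PR17,Gam23}.

\begin{lemma}
$\operatorname{Re}T_m(\,\cdot\,;r)$ is a local sum of order $(\Delta+1)m+1$ at $v$.
\end{lemma}

\begin{proof}
By (\ref{eq:trivial}), $Z^\tau(0)=\prod_{u\text{ free}}\sum_ja^u_j(0)$. Thus $\operatorname{Re}F(\tau;0)$ does not depend on $\tau$, and it suffices to treat $\bar F(\tau)=F(\tau;\zeta)-F(\tau;0)$. For $D\ni v$, let $\tau_D$ equal $\tau$ on $D$ and $0$ elsewhere. M\"obius inversion gives
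\[
\bar F(\tau)=\sum_{C\ni v}\Theta_C(\tau),\qquad\Theta_C(\tau)=\sum_{D:\ v\in D\subset C}(-1)^{|C\setminus D|}\bar F(\tau_D),
\]
and $\Theta_C$ depends only on $\tau|_C$. The partition function of $\tau_D$ factorizes over the components of $D$, so $\bar F(\tau_D)$ depends only on the component containing $v$. Hence $\Theta_C=0$ unless $C$ is connected.

Regard the deviations of the weights from their values at $z=0$ as independent variables. Then $\bar F(\tau)$ is a power series in these variables. Say that a variable \emph{touches} $u$ if it belongs to $u$, to a neighbor of $u$, or to an edge at $u$. Each variable touches at most $\Delta+1$ vertices.

Suppose that $u\ne v$ and that all variables touching $u$ vanish. By (\ref{eq:trivial}), every edge at $u$ that has a free endpoint then has weight $1$ in all nonzero terms. The state of $u$ therefore affects the partition function only through a constant factor, which cancels in $\bar F$. If $u\in C$, the terms of $\Theta_C$ cancel in pairs.

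It follows that every monomial of $\Theta_C$ touches all of $C\setminus\{v\}$, and so has degree at least $(|C|-1)/(\Delta+1)$. Each variable is $O(\zeta)$. Hence only sets with $|C|\le(\Delta+1)m+1$ contribute to $T_m$.
\end{proof}

\subsubsection*{From pseudo-marginals to influences: (c) implies (d)}

Fix $G,v,i$ and $R\ge2$. Let $P_n$ be a best approximation of $\varphi_{v,i}$ of order $2^nR$. Since $\varphi_{v,i}$ depends only on the component of $v$ in $G$, we have $P_n=\varphi_{v,i}$ for large $n$. Thus
\[
\varphi_{v,i}=P_0+\sum_{n\ge0}(P_{n+1}-P_n).
\]
The term $P_0$ does not depend on vertices at distance at least $R$ from $v$. The difference $P_{n+1}-P_n$ has order $2^{n+1}R$ and norm at most $2\Err_{2^nR}$. By Lemma~\ref{lemma:markov},
\begin{equation}\label{eq:tail}
\sum_{u:\,\dist(u,v)\ge R}\max_\omega\big|\varphi_{v,i}(\tau[u\to\omega])-\varphi_{v,i}(\tau)\big|
\le32\sum_{n\ge0}(2^nR)^2\Err_{2^nR}\le128\sum_{k>R/2}k\,\Err_k .
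\end{equation}
The last step uses $m^2\Err_m\le4\sum_{m/2<k\le m}k\,\Err_k$.

Let $\chi=\varphi_{v,i}-\varphi_{v,j}$, and let $u$ be a free vertex with $\dist(u,v)\ge2$. Applying (\ref{eq:marginal}) at $u$ gives
\[
\mu_u^{\tau[v\to i]}(\omega)=\mu_u^{\tau[v\to j]}(\omega)\exp\big(\chi(\tau[u\to\omega])-\chi(\tau)\big),\qquad\omega\in Q .
\]
The total variation distance between these marginals is therefore at most $\max_\omega|\chi(\tau[u\to\omega])-\chi(\tau)|$. By (\ref{eq:tail}),
\[
I(R)\le256\sum_{k>R/2}k\,\Err_k ,
\]
which tends to zero under (c).

\subsubsection*{From influences to couplings: (d) implies (e)}

We couple vertices in random order, as in~\cite{CLMM23,CFG25}. Those papers reveal a whole sphere, which costs the logarithm of its size. We reveal a fixed proportion of a thick annulus, which costs only a constant. The argument does not use (A2). It applies to any spin system of degree at most $\Delta$ in which all $Z^\tau$ are positive.

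Fix $G$, and let $K$ be its best coupling independence constant, which is finite. Let $T=\log(2\Delta)$, and choose $R'>R$ with $\Delta^R2^{-(R'-R)}\le1/4$. Given $\tau,v,i,j$, give each free vertex $u$ with $R\le\dist(u,v)\le R'$ an independent exponential clock of rate $1$. Start from the pinnings $\tau[v\to i]$ and $\tau[v\to j]$. When the clock of $u$ rings, sample its two colors from an optimal coupling of its current marginals, and pin them. Stop at the first disagreement or at time $T$, whichever comes first. Then couple the two conditional measures optimally. The order is independent of the colors, and each color is drawn from its correct conditional law. So this is a coupling of $\mu^{\tau[v\to i]}$ and $\mu^{\tau[v\to j]}$.

Until the process stops, the two pinnings differ only at $v$. Disagreements therefore occur at rate at most $I(R)$, and one occurs with probability at most $T\,I(R)\le1/8$. In this case the final pinnings differ at two vertices, and the cost is at most $2K$.

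Call the clocks \emph{bad} if some path from $\partial B(v,R)$ to $\partial B(v,R')$ consists of vertices whose clocks ring after time $T$. Counting self-avoiding paths bounds the probability of this by $\Delta^R(\Delta e^{-T})^{R'-R}\le1/4$. If the clocks are bad and no disagreement occurs, the cost is at most $K$.

In the remaining case, every component of free vertices adjacent to $v$ lies in $B(v,R')$. The other components have the same law under both pinnings, so the cost is at most $\Delta^{R'+1}$. Altogether
\[
K\le\frac{2K}8+\frac K4+\Delta^{R'+1},
\]
and $K\le2\Delta^{R'+1}$ uniformly over $\F$.

\subsubsection*{The staged interpolation: (e) implies (a)}

For a pinning with $\tau_u\in\{*,0\}$, let $r_u(\tau)=\log Z^{\tau[u\to*]}-\log Z^{\tau[u\to0]}$. By (\ref{eq:deletion}), $r_u(\tau)$ equals $\log\E^\tau[b_u]$ if $\tau_u=0$, and $-\log\E^\tau[1/b_u]$ if $\tau_u=*$. The function $b_u$ is bounded above and below, and depends only on the neighbors of $u$.

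Let $\tau,\tau'$ differ only at $v\ne u$. Under any coupling of $\mu^\tau$ and $\mu^{\tau'}$, the difference $|r_u(\tau)-r_u(\tau')|$ is at most a constant times the probability of a disagreement next to $u$. Summing over $u$ gives, for $R\ge1$,
\begin{equation}\label{eq:r-sum}
\sum_{\substack{u:\ \tau_u\in\{*,0\}\\ \dist(u,v)\ge R}}|r_u(\tau)-r_u(\tau')|\le C_1W(R-1),
\end{equation}
with $C_1=C_1(q,\Delta,M)$. By Lemma~\ref{lemma:decay} there is $L=L(q,\Delta,M,K)\ge2$ such that $C_1W(L-1)\le1/2$.

For $x\in[0,1]^V$, let $G_x$ be $G$ with vertex weights $x_ua^u+(1-x_u)e_0$. It satisfies (A1)--(A3) with the same constants. Call $x$ \emph{sparse} if the vertices with $0<x_u<1$ are pairwise at distance at least $L$.

\begin{lemma}\label{lemma:sparse}
If $x$ is sparse, then $G_x$ has coupling independence with constant $K'=K(1+2C_1K)$.
\end{lemma}

\begin{proof}
Let $\tau,\tau'$ differ in the color of a pinned vertex. Let $U$ be the set of free vertices with $0<x_u<1$. For $\xi\in\{0,1\}^U$, obtain $\tau^\xi$ from $\tau$ by pinning to $0$ all free vertices with $x_u=0$ and all $u\in U$ with $\xi_u=0$. Expanding the vertex weights shows that the Gibbs measure of $G_x$ under $\tau$ is a mixture of Gibbs measures of $G$:
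\[
\sum_\xi\pi(\xi)\,\mu^{\tau^\xi},\qquad\pi(\xi)\propto Z^{\tau^\xi}\prod_{u\in U}x_u^{\xi_u}(1-x_u)^{1-\xi_u}.
\]
Let $p_u(\xi)$ be the $\pi$-probability that $\xi_u=1$ given the other coordinates. Its log-odds are $r_u(\tau^\xi)+\log(x_u/(1-x_u))$, so it is a $1$-Lipschitz function of $r_u(\tau^\xi)$. Define $\pi'$ and $p'_u$ in the same way from $\tau'$. Apply (\ref{eq:r-sum}) with $R=1$ to the change from $\tau$ to $\tau'$, and with $R=L$ to the change of each coordinate of $\xi$. This gives
\[
\sum_{u\in U}|p_u(\xi)-p'_u(\xi')|\le C_1K+\tfrac12\|\xi-\xi'\|_1 .
\]

We now use the standard path coupling comparison~\cite{BD97}. Run the heat-bath chains of $\pi$ and $\pi'$ together, updating the same coordinate with an optimal coupling. A stationary law of the joint chain is a coupling of $\pi$ and $\pi'$. Under it, $\pr(\xi_u\ne\xi'_u)=\E|p_u(\xi)-p'_u(\xi')|$ for every $u$. Summing over $u$ gives $\E\|\xi-\xi'\|_1\le2C_1K$.

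The pinnings $\tau^\xi$ and $(\tau')^{\xi'}$ differ at $1+\|\xi-\xi'\|_1$ vertices. Each difference costs at most $W(0)\le K$ in $W_1$, and the lemma follows.
\end{proof}

Let $J=\Delta^L$. A greedy coloring partitions $V$ into classes $V_1,\ldots,V_J$ such that distinct vertices of a class are at distance at least $L$. For $t\in[0,1]$ put
\[
\theta_j(t)=\min\{1,\max\{0,Jt-j+1\}\},
\]
and let $x_u(t)=\theta_j(t)$ for $u\in V_j$. At each time at most one $\theta_j(t)$ lies strictly between $0$ and $1$, so $x(t)$ is sparse. By Lemma~\ref{lemma:sparse}, all the models $G_{x(t)}$ have coupling independence with the same constant $K'$. Let $\epsilon$ and $M'$ be given by Lemma~\ref{lemma:local} for this constant.

By the Weierstrass theorem, choose polynomials $f_j$ with $f_j(0)=0$, $f_j(1)=1$ and $|f_j-\theta_j|\le\epsilon/(2M)$ on $[0,1]$. Let $\Omega$ be a sufficiently thin neighborhood of $[0,1]$. Then every $z\in\Omega$ has some $t\in[0,1]$ with $|f_j(z)-\theta_j(t)|\le\epsilon/M$ for all $j$. The weights (\ref{eq:staged}) at $z$ are within $\epsilon$ of those of $G_{x(t)}$, so Lemma~\ref{lemma:local} gives (\ref{eq:valid}). All choices depended only on $q,\Delta,M,K$. This completes the proof of Theorem~\ref{theorem:main}.\qed

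\section{Proof of Theorem~\ref{theorem:reentrant}}\label{section:proof-reentrant}

The graphs will simulate an antiferromagnetic Ising model whose coupling is slightly above the tree threshold. Such a model has a phase transition only if its external field is close to zero. We arrange that the field passes through zero just below $\lambda_2$, and that at $\lambda_2$ no deletions inside a vertex gadget can bring it close to zero.

\subsubsection*{The construction}

Let $\Gamma$ be a graph of maximum degree at most $d+1$. Replace each vertex $x$ of $\Gamma$ by a gadget with $p$ pairwise non-adjacent \emph{twins} and $t$ \emph{tails}. A tail is an edge with one endpoint adjacent to all twins of $x$. Replace each edge $xx'$ of $\Gamma$ by a path on $\ell$ vertices, whose ends are adjacent to all twins of $x$ and of $x'$ respectively. Let $\mathcal G$ consist of all induced subgraphs of the resulting graphs, as $\Gamma$ varies.

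Set $d=1000$, $s_*=1/(d-\frac12)$ and $\delta=10^{-4}$. Then
\begin{equation}\label{eq:numbers}
(d-1)s_*<1<d\,s_*^{\,2^{\delta/2}} .
\end{equation}
For the second inequality, note that $\log(ds_*)>5\cdot10^{-4}$, while $(2^{\delta/2}-1)\log(1/s_*)<3\cdot10^{-4}$. Fix $p$ so large that $\kappa=p-(d+1)/2$ satisfies $2^{1-\delta\kappa}\le100^{-d}$. For an odd integer $N$, let
\[
\lambda_2=2^N,\qquad\lambda_0=2^{N-\delta},\qquad t=N\kappa-\tfrac12 .
\]
The number $t$ is an integer because $\kappa\in\Z+\frac12$. Let $\ell$ be the least even integer above $\sqrt{\lambda_2}\log(1/s_*)$. We take $N$ to be a sufficiently large constant. All terms $o(1)$ refer to $N\to\infty$.

Say that $x$ has spin $1$ if one of its twins is occupied, and spin $0$ otherwise. Summing over the vertex gadget gives spin $1$ the relative weight
\[
g=\big((1+\lambda)^p-1\big)\Big(\frac{1+\lambda}{1+2\lambda}\Big)^t .
\]
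For $\lambda\notin(-\infty,-\frac14]$, use the principal square root to define
\[
\alpha=\frac{1+\sqrt{1+4\lambda}}2,\qquad\rho=\frac{1-\alpha}\alpha,\qquad s=\rho^\ell .
\]
Then $|\rho|<1$. The path on $n$ vertices has independence polynomial $\alpha^{n+1}(1-\rho^{n+2})/(1-\rho)$. So an edge of $\Gamma$ gives the spin pairs $00$, $01$, $11$ weights proportional to $\alpha^2(1-\rho^2s)$, $\alpha(1-\rho s)$, $1-s$.

On a rooted tree, write the odds of spin $1$ at a vertex, within its own subtree, as $\alpha Y$. A vertex with $d$ children satisfies
\begin{equation}\label{eq:recursion}
Y=\gamma\prod_{i=1}^dh(Y_i),\qquad\gamma=\frac g{\alpha^{d+1}},\qquad
h(Y)=\frac{h_1(Y)}{h_0(Y)}=\frac{(1-\rho s)+(1-s)Y}{(1-\rho^2s)+(1-\rho s)Y}.
\end{equation}
The logarithmic derivative of $h$ is
\begin{equation}\label{eq:D}
D(Y)=\frac{Yh'(Y)}{h(Y)}=-\frac{s(1-\rho)^2Y}{h_0(Y)h_1(Y)} .
\end{equation}

The following estimates hold uniformly for $|\lambda|\ge\lambda_0$ off the negative axis:
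\begin{equation}\label{eq:estimates}
\rho=-1+o(1),\qquad|\gamma|=(\sqrt2+o(1))\Big(\frac{|\lambda|}{\lambda_2}\Big)^\kappa,\qquad d\,|s|\ge1+c_0,
\end{equation}
where $c_0>0$ is an absolute constant. The first is immediate. The second uses $t=O(N)$ and $|\alpha|=(1+o(1))|\lambda|^{1/2}$. For the third, $|\rho|\ge(y-1)/(y+1)$ with $y=\sqrt{4\lambda_0-1}$. Hence $|s|\ge\exp(-(1+o(1))\ell/\sqrt{\lambda_0})$, and (\ref{eq:numbers}) applies. At $\lambda=\lambda_2$ we have $s=s_*+o(1)$.

\subsubsection*{Coupling independence at $\lambda_2$}

Let $\lambda=\lambda_2$ and $H\in\mathcal G$. Let $\Gamma'$ be the subgraph of $\Gamma$ formed by the vertices that retain a twin in $H$, and the edges between them whose paths are intact. The spins form a two-spin system on $\Gamma'$, with the edge weights above and with positive vertex weights. Broken paths affect only the vertex weights.

Suppose $x$ has degree $d+1$ in $\Gamma'$. Then no broken path is attached to it. Say its gadget retains $p'\ge1$ twins, $t'$ whole tails, and $t''$ tails reduced to their inner endpoint. Its weight is
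\[
g'=\big((1+\lambda)^{p'}-1\big)\Big(\frac{1+\lambda}{1+2\lambda}\Big)^{t'}(1+\lambda)^{-t''}.
\]
Thus $\gamma'=g'\alpha^{-d-1}$ satisfies $\log_2\gamma'=N(p'-t''-\frac{d+1}2)-t'+o(1)$. Since $N$ and $d+1$ are odd, the main term lies in $\Z+\frac12$. Whatever was deleted,
\begin{equation}\label{eq:offset}
|\log\gamma'|\ge\tfrac12\log2-o(1).
\end{equation}

For $Y>0$ let $m(Y)=(Y-1)/(Y+1)$ and $w(Y)=(1-m^2)/(1-s_*^2m^2)$. By (\ref{eq:recursion}) and (\ref{eq:D}), uniformly in $Y>0$,
\[
|D(Y)|\le\bar s\,w(Y),\qquad\log h(Y)=\log\frac{1-s_*m}{1+s_*m}+o(1),
\]
where $\bar s=s_*+o(1)$. In particular $(d-1)\bar s<1$. Also $1-\sqrt w\ge0.49\,m^2$.

Fix a pinning of some spins of $\Gamma'$ and a free vertex $v$. Consider Weitz's tree of self-avoiding walks from $v$~\cite{Wei06}. A vertex of this tree inherits the weights of the vertex it copies. Copies of pinned vertices, and copies that close a cycle, are pinned leaves. The influence of $v$ on $u$ is the change in the probability of spin $1$ at $u$ when the spin of $v$ changes from $0$ to $1$. By~\cite{CLV23}, it equals the sum of the influences of the root on the free copies of $u$ in the tree. On a tree, influences multiply along paths, and the influence of a parent on a free child $x$ is $D(Y_x)$.

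We claim that every free non-root vertex $x$ of the tree satisfies
\begin{equation}\label{eq:contraction}
\sqrt{w(Y_x)}\sum_{x'\text{ free child of }x}\sqrt{w(Y_{x'})}\le d-1 .
\end{equation}
Since $w\le1$, this is clear unless the sum exceeds $d-1$. In that case $x$ has $d$ free children, so (\ref{eq:offset}) applies to it. The children also satisfy $0.49\sum m(Y_{x'})^2<1$. Cauchy--Schwarz gives $\sum|m(Y_{x'})|\le46$, and hence $\sum|\log h(Y_{x'})|\le0.1$. By (\ref{eq:recursion}) with $\gamma'$ in place of $\gamma$, we get $|\log Y_x|\ge0.24$. Then $m(Y_x)^2\ge0.014$ and $\sqrt{w(Y_x)}\le0.999=(d-1)/d$. This proves (\ref{eq:contraction}).

Let $\Sigma_n$ be the sum of $\bar s^{\,n}w(Y_{x_1})\cdots w(Y_{x_{n-1}})\sqrt{w(Y_{x_n})}$ over all paths $v,x_1,\ldots,x_n$ of free vertices descending from the root. It bounds the total absolute influence on depth $n$. We have $\Sigma_1\le(d+1)\bar s$, and (\ref{eq:contraction}) gives $\Sigma_{n+1}\le(d-1)\bar s\,\Sigma_n$. So the total influence beyond distance $R$ in these two-spin systems tends to zero uniformly. By the proof that (d) implies (e), they have coupling independence with a common constant $K_0$.

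We transfer this to the hard-core model. Given the spins, the parts of $H$ lying in the individual gadgets and paths are independent. Each part has bounded size, and its law depends on at most two spins. Condition on a vertex $y$ of $H$ being unoccupied. This changes the law of its part and of the at most two spins governing that part. It does not change the law of the other spins given these. So the spins can be coupled with at most $2K_0$ expected disagreements, each of which affects at most $d+2$ parts. Hence the hard-core measures on $H$ and $H-y$ are at bounded $W_1$ distance.

Changing one pinned color from $0$ to $1$ deletes at most $\Delta$ vertices, where $\Delta$ is the maximum degree in $\mathcal G$. This proves coupling independence. The rest of (i) follows from Theorem~\ref{theorem:main}, Corollary~\ref{coro:ssm}, and~\cite[Theorem 4]{CFG25}. The last of these gives an FPTAS for any fixed permissive spin system on bounded degree graphs with coupling independence.

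\subsubsection*{Zeros separate $\lambda_2$ from the origin}

The argument combines normal families with the dynamics of the tree recursion, as in~\cite{PR19}. Suppose that a connected open set $\Omega$ contains $0$ and $\lambda_2$, and contains no zero of any $Z_G$, $G\in\mathcal G$. The class $\mathcal G$ contains all paths. Their zeros $-1/(4\cos^2(k\pi/(n+2)))$ are dense in $(-\infty,-\frac14]$. So $\Omega$ avoids this ray, and $\alpha,\rho,s,\gamma$ are holomorphic on $\Omega$.

Let $H_n\in\mathcal G$ be obtained from the complete $d$-ary tree of depth $n\ge1$ by applying the construction and removing the gadgets at the leaves. The value $Y_n(\lambda)$ at its root satisfies
\[
Y_0=0,\qquad Y_{n+1}=f(Y_n),\qquad f(Y)=\gamma\,h(Y)^d .
\]
The function $1/(1+\alpha Y_n)$ is the ratio by which $Z_{H_n}$ changes when the $p$ twins of the root are deleted. It has no zeros on $\Omega$ and equals $1$ at the origin. By Lemma~\ref{lemma:montel} it is locally bounded, uniformly in $n$.

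For small $\lambda>0$, (\ref{eq:D}) shows that $f$ is a contraction in the variable $\log Y$, so $Y_n$ converges there. By the theorems of Vitali and Hurwitz, $Y_n$ converges on all of $\Omega$ to a holomorphic function $Y_\infty$. For $|\lambda|\ge\lambda_0$, $f$ is a nonconstant rational map and $Y_\infty(\lambda)$ is a fixed point of it. If $Y_\infty\neq0$, its multiplier is $f'(Y_\infty)=d\,D(Y_\infty)$.

This fixed point is never repelling. Indeed, if $|f'(Y_\infty)|>1$ at one such $\lambda$, the same holds on an open set. An orbit converging to a repelling fixed point is eventually constant. So for some $n$ we have $Y_n=Y_{n+1}$ on an uncountable set, and hence on $\Omega$. This fails at $\lambda_2$, where $f$ is injective on $[0,\infty)$ and $Y_1\ne Y_0$. By (\ref{eq:D}) and (\ref{eq:estimates}), we conclude that
\begin{equation}\label{eq:nonrepelling}
|h_0(Y_\infty)h_1(Y_\infty)|\ge(4+2c_0)|Y_\infty|\qquad\text{for }\lambda\in\Omega,\ |\lambda|\ge\lambda_0 .
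\end{equation}
We derive three facts about $|Y_\infty|$ on this set.

\emph{It never equals $1$.} If $|Y|=1$, then since $|s|<1$,
\[
|h_0(Y)h_1(Y)|=|(1+Y)^2-s^2(1-Y)^2|+o(1)\le|1+Y|^2+|1-Y|^2+o(1)=4+o(1),
\]
contrary to (\ref{eq:nonrepelling}).

\emph{It exceeds $1$ at $\lambda_2$.} There $f(Y)\ge\sqrt2-o(1)$ for $0\le Y\le1$.

\emph{It is less than $1$ when $|\lambda|=\lambda_0$.} On this circle $|\gamma|\le100^{-d}$. Suppose first that $|1-\rho s|\le1/4$. Then $|1-\rho^2s|\ge3/2$, so $|h|\le2$ on the closed unit disc. The map $f$ sends this disc into the disc of radius $1/2$, and $Y_0=0$, so $|Y_\infty|\le1/2$.

Suppose next that $|1-\rho s|>1/4$, and assume that $Y=Y_\infty$ has $|Y|\ge1$. Then $|h_1(Y)|\le4|Y|$. If $|Y|\ge16$, then $|h_0(Y)|\ge|Y|/4-2\ge|Y|/8$, so $|h(Y)|\le32$. If $|Y|\le16$, then (\ref{eq:nonrepelling}) gives $|h(Y)|=|h_1|^2/|h_0h_1|\le4|Y|\le64$. In both cases $|Y|\le|\gamma|\,64^d<1$, a contradiction.

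Take a path in $\Omega$ from $0$ to $\lambda_2$, and follow it from its last visit to the circle $|\lambda|=\lambda_0$. Along this part, the continuous function $|Y_\infty|$ starts below $1$, ends above $1$, and never equals $1$. This contradiction proves (ii).

\subsubsection*{The phase transition below $\lambda_2$}

For real $\lambda\in[\lambda_0,\lambda_2]$, the map $f$ is decreasing on $[0,\infty)$. It has a unique positive fixed point, which is continuous in $\lambda$. This point is greater than $1$ at $\lambda_2$. It is less than $1$ at $\lambda_0$, where $h\le2$ on $[0,\infty)$ and $\gamma\le100^{-d}$. At some intermediate $\lambda$ it equals $1$, and there $|f'(1)|=(1+o(1))ds>1$. Choose a rational $\lambda_1\in(\lambda_0,\lambda_2)$ close enough to this value that the fixed point is still repelling.

At $\lambda_1$ the sequence $Y_n$ cannot converge, since it is not eventually constant. For $n'>n$, the graph $H_n$ arises from $H_{n'}$ by deleting vertices at distance at least $n$ from the root gadget. SSM at any rate would therefore force the marginal of a root twin, and hence $Y_n$, to converge. So SSM fails.

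Finally, let $\Gamma$ be $(d+1)$-regular. The partition function at $\lambda_1$ of the graph built from $\Gamma$ is an explicit multiple of the partition function of a fixed antiferromagnetic two-spin system on $\Gamma$ with positive weights. On regular graphs this is an antiferromagnetic Ising model with an external field. Its tree recursion is conjugate to $f$, so it has more than one Gibbs measure on the $(d+1)$-regular tree. Sly and Sun~\cite{SS14} proved that in this situation there is no FPRAS on $(d+1)$-regular graphs unless $NP=RP$. This proves (iii) and completes the proof of Theorem~\ref{theorem:reentrant}.\qed

\end{document}
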